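# The Relaxed Program and the Limits of Simplified B-Stationarity Conditions for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** B-stationarity for a mathematical program with equilibrium constraints (MPEC) involves exponentially many pieces of the feasible region, whereas strong stationarity involves a single relaxed program. We show that any rational example satisfying the MPEC Mangasarian-Fromovitz constraint qualification, on which the relaxation overestimates the rate of descent, yields an NP-hardness result with the same gap, up to an arbitrarily small loss. Consequently, under this qualification and unless NP = coNP, strong stationarity is the weakest sufficient condition for B-stationarity that has short certificates, depends only on the set of multipliers of the degenerate constraints, and is inherited by independent copies of a problem. Under an Abadie-type assumption, we also obtain a sharp threshold between polynomial solvability and NP-hardness for approximate testing when the multiplier pairs lie in a given polyhedron, and a dichotomy for constraint qualifications based on gradient dependencies.

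**Keywords.** Mathematical programs with equilibrium constraints, B-stationarity, strong stationarity, hardness of approximation.

**AMS Subject Classification.** 90C30, 90C33, 68Q17

## 1 Introduction

The subject of this paper is the MPEC

$$\begin{array}{ll} \text{minimize} & \theta(z) \\ \text{subject to} & g(z) \leq 0, \quad h(z) = 0 \\ \text{and} & 0 \leq G(z) \perp H(z) \geq 0, \end{array} \tag{1}$$

where all functions are continuously differentiable on $\Re^N$. Let $\mathcal F$ be its feasible region and $\mathcal T(z^*;\mathcal F)$ the tangent cone at $z^*\in\mathcal F$. The point $z^*$ is *B-stationary* if $\nabla\theta(z^*)$ lies in the dual cone $\mathcal T(z^*;\mathcal F)^*$. What makes this condition difficult is the degenerate set

$$\beta\equiv\{\,i: G_i(z^*)=0=H_i(z^*)\,\},$$

which splits $\mathcal F$ near $z^*$ into $2^{|\beta|}$ pieces. Dropping complementarity for the indices in $\beta$ gives locally a single nonlinear program, the *relaxed NLP*, with feasible region $\mathcal F_{\rm R}$. The point $z^*$ is *strongly stationary* if it is a Karush-Kuhn-Tucker point of that program. Strong stationarity implies B-stationarity and is checked by one linear program.

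Pang and Fukushima [14] found conditions on the linear dependencies among the active gradients under which

$$\mathcal T(z^*;\mathcal F)^*=\mathcal T(z^*;\mathcal F_{\rm R})^*. \tag{2}$$

They asked for a necessary and sufficient condition for (2), and for constructive descriptions of B-stationarity when the relaxed NLP relaxes too much. Their analysis was continued in [3, 7]. Scheel and Scholtes [17] showed that B-stationarity and strong stationarity can differ under the MPEC Mangasarian-Fromovitz constraint qualification (MPEC-MFCQ).

The concepts introduced since have not closed this gap. M-stationarity [13] and its refinements [3, 10] can admit descent directions. Exact tests retain the pieces in some form [11, 12, 20], and it is remarked in [12] that the customary multiplier concepts cannot verify B-stationarity without linear independence. Hardness is known for local optimality in bilevel programming [19] and for stationarity of piecewise affine functions [18, 21]. These results exclude an efficient complete test. They leave open whether some other multiplier rule could certify more points than strong stationarity does, or give a better bound on the rate of descent.

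Our goal is to settle that question. Theorem 1 starts from an *arbitrary* rational example satisfying the MPEC-MFCQ. It shows that reformulated copies of the example are NP-hard to distinguish from problems in which the descent predicted by the relaxed NLP is almost fully attained by a tangent direction. Assuming NP $\ne$ coNP, Theorem 2 deduces exactly what can be certified by conditions that depend only on the multiplier set and are inherited by independent copies. Under the MPEC-MFCQ, they certify nothing beyond the relaxed NLP, exactly or approximately. Theorems 3 to 5 provide a matching algorithm, a sharp threshold, and a dichotomy for constraint qualifications of the type used in [14]. All hardness statements concern the worst case.

The idea of converting every gap of a relaxation into a hardness result is due to Raghavendra [15], who carried it out for constraint satisfaction problems using unique games. Our reduction uses label cover [1, 6, 16] and the long code [2], as do the geometric hardness results in [9]. It is also related to the hardness of polyhedral containment [8] and of norm maximization [4]. We know of no earlier conversion theorem or sharp approximation threshold for MPEC stationarity.

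## 2 The Multiplier Set Approach

Let $n\equiv|\beta|\ge1$ and $c\equiv\nabla\theta(z^*)$. We arrange the active gradients at $z^*$ as the columns of three matrices:

- $A$ contains the $n$ pairs $\nabla G_i,\nabla H_i$ with $i\in\beta$;
- $B$ contains $-\nabla g_k$ for the active inequalities;
- $C$ contains the gradients of $h$ and of the active $G_i$ and $H_i$ with $i\notin\beta$.

A vector $w\in\Re^{2n}$ is regarded as a list of pairs $w_i\in\Re^2$. It is *complementary* if it is nonnegative and each pair has a zero component. Put

$$\begin{aligned}\mathcal T_{\rm R}&\equiv\{\,dz: A^Tdz\ge0,\ B^Tdz\ge0,\ C^Tdz=0\,\},\\ \mathcal T&\equiv\{\,dz\in\mathcal T_{\rm R}: A^Tdz\text{ is complementary}\,\}.\end{aligned}$$

We make the following standing assumption, which is implied by the assumption of the same name in [14].

**(A1)** $\mathcal T(z^*;\mathcal F)=\mathcal T$ and $\mathcal T(z^*;\mathcal F_{\rm R})=\mathcal T_{\rm R}$.

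Stationarity is then a property of the data $P=(c,A,B,C)$, which we call a *program*. Every such quadruple arises at the origin of an MPEC with linear functions, where (A1) is automatic. In statements about complexity, the data are rational.

The multiplier system of $P$ is

$$Av+B\eta+C\xi=c,\qquad \eta\ge0, \tag{3}$$

where $v_i=(\lambda_i,\mu_i)$ contains the multipliers of $G_i$ and $H_i$. We associate three sets with it:

$$\begin{aligned}
\Lambda&\equiv\{\,v: Av+B\eta+C\xi=c\ \text{ for some }\eta\ge0\text{ and }\xi\,\},\\
\mathcal R&\equiv\{\,v: Av+B\eta+C\xi=0\ \text{ for some }\eta\ge0\text{ and }\xi\,\},\\
\mathcal D&\equiv\{\,v: Av+B\eta+C\xi=0\ \text{ for some }\eta\text{ and }\xi\,\}.
\end{aligned}$$

We call $\Lambda$ the *multiplier set* and $\mathcal D$ the *dependency space*. If $\Lambda\neq\emptyset$, then $\mathcal R$ is its recession cone. In its dual form, the MPEC-MFCQ says that (3) with $c=0$ has only the zero solution. It therefore implies that $\Lambda$ is bounded.

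We will construct programs through their multiplier systems. Any system of linear equations and inequalities in $v$ and free auxiliary variables takes the form (3) once each inequality receives a slack variable. We say that the resulting program *realizes* the system. It satisfies the MPEC-MFCQ exactly when the homogeneous system has only the zero solution. Its dependency space is the projection onto $v$ of the solution set of the homogeneous equations alone.

To measure descent, define for a compact set $U\subseteq\Re^{2n}$ containing the origin

$$\rho(U)\equiv\frac1n\,\sup\{\,-c^Tdz: A^Tdz\in U,\ B^Tdz\ge0,\ C^Tdz=0\,\}. \tag{4}$$

Let $\mathcal C$ be the set of complementary vectors in $[0,1]^{2n}$, and let $\mathcal W\equiv\mathcal C\cap\{A^Tdz:dz\in\mathcal T\}$. We will compare the three rates

$$\sigma\equiv\rho(\mathcal C)=\rho(\mathcal W),\qquad \sigma_1\equiv\rho(\operatorname{conv}\mathcal W),\qquad \sigma_{\rm R}\equiv\rho(\operatorname{conv}\mathcal C).$$

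They satisfy $0\le\sigma\le\sigma_1\le\sigma_{\rm R}$. The first is the steepest tangent descent per degenerate pair, and it vanishes exactly at B-stationary points. Since $\operatorname{conv}\mathcal C$ consists of the $w\ge0$ in which every pair has sum at most one, $\sigma_{\rm R}$ is the corresponding rate for the relaxed NLP. It vanishes exactly at strongly stationary points.

**Lemma 1** *If $\Lambda=\emptyset$, all three rates are infinite. Otherwise the following hold.*

*(a) For every polytope $U$ containing the origin,*

$$n\rho(U)=\min_{v\in\Lambda}\ \max_{w\in U}\ (-v^Tw). \tag{5}$$

*The supremum in (4) is attained at some $d\bar z$, and $\bar w\equiv A^Td\bar z$ satisfies*

$$v^T\bar w\le-n\rho(U),\qquad\forall\,v\in\Lambda. \tag{6}$$

*If $P$ and $U$ are rational, both optima are attained at rational points.*

*(b) $\mathcal W=\{w\in\mathcal C: r^Tw\le0\ \ \forall\, r\in\mathcal R\}$. In particular, $\sigma_1=\sigma_{\rm R}$ if $\Lambda$ is bounded.*

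**Proof.** Expressing $A^Tdz$ as a convex combination of the vertices of $U$ turns the supremum in (4) into a feasible linear program. Its dual minimizes $\tau$ subject to (3) and $\tau\ge-v^Tw$ for all vertices $w$ of $U$. Linear programming duality gives the assertion for empty $\Lambda$, formula (5), and attainment. Multiplying (3) by a feasible $dz$ gives

$$v^TA^Tdz\le c^Tdz,\qquad \forall\,v\in\Lambda, \tag{7}$$

which yields (6). By Farkas' lemma, $\mathcal R$ is the polar of the polyhedral cone $\{A^Tdz:B^Tdz\ge0,\ C^Tdz=0\}$. Taking polars again proves (b). Q.E.D.

By (5), $\sigma_1$ is the best bound on $\sigma$ that a *single* multiplier provides through (7). Both primal-dual systems in [14, Theorems 3 and 5] imply $\sigma_1=0$.

Each partition $(\beta_1,\beta_2)$ of $\beta$ defines a piece, on which $G_i=0$ for $i\in\beta_1$ and $H_i=0$ for $i\in\beta_2$. The set $\mathcal C$ is the union of the corresponding boxes. With $a^-\equiv\max(0,-a)$, formula (5) gives

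$$\begin{aligned}
\sigma&=\max_{(\beta_1,\beta_2)}\ \min_{v\in\Lambda}\ \frac1n\Big(\sum_{i\in\beta_1}\mu_i^-+\sum_{i\in\beta_2}\lambda_i^-\Big),\\
\sigma_{\rm R}&=\min_{v\in\Lambda}\ \frac1n\sum_{i\in\beta}\max(\lambda_i^-,\mu_i^-).
\end{aligned} \tag{8}$$

Both rates depend only on $\Lambda$. They do not change when $\Lambda$ is replaced by the Cartesian power $\Lambda^K$, which is the multiplier set of $K$ independent copies of $P$.

**Example 1.** The following is a variant of the example of Scheel and Scholtes [17]:

$$\text{minimize } -z_3\quad\text{subject to}\quad z_3\le z_1,\quad z_3\le z_2,\quad 0\le z_1\perp z_2\ge0.$$

At the origin the MPEC-MFCQ holds, and $\Lambda$ is the segment from $(-1,0)$ to $(0,-1)$. Thus $\sigma=0$ and $\sigma_1=\sigma_{\rm R}=1/2$.

**Example 2.** Minimize $-z_1$ subject to $z_1=z_2$ and $0\le z_1\perp z_2\ge0$. Here $\Lambda$ is the line $\lambda+\mu=-1$, and $\mathcal W=\{0\}$. Thus $\sigma=\sigma_1=0$ and $\sigma_{\rm R}=1/2$.

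We study three questions.

(I) Can a multiplier rule with short certificates do better than the relaxed NLP?

(II) To what tolerance can B-stationarity be tested in polynomial time?

(III) Which conditions on the dependency space guarantee (2), and what happens when they fail?

## 3 Main Results

We need one result from complexity theory. A *label cover instance* consists of a bipartite graph $(X,Y,E)$, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge. Labels $a_x,b_y\in\Sigma$ satisfy the edge $e=(x,y)$ if $\pi_e(a_x)=b_y$. The following standard consequence of the PCP theorem [1] and parallel repetition [16] uses the regular formulas of [6].

**Label cover theorem.** *For every $\gamma>0$ there are an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas $\Phi$ to label cover instances over $\Sigma$ with the following properties. On each side of the graph, all vertices have the same positive degree. If $\Phi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\gamma$ of the edges.*

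The next lemma constructs linear inequalities that couple many copies of a polytope. If $\Phi$ is unsatisfiable, the coupling has no effect. If $\Phi$ is satisfiable, it forces every solution to value a hidden selection of vectors almost as low as their mean. The symbol $\mathbf E$ denotes a uniform average.

**Lemma 2** *Fix a nonempty rational polytope $\Lambda_0\subseteq\Re^{2n}$, rational vectors $w^1,\ldots,w^Q\in\Re^{2n}$ with mean $\bar w$, and a rational $\varepsilon>0$. From a 3-CNF formula $\Phi$ one can construct in polynomial time a system $S_\Phi$ of linear inequalities, in vectors $u^1,\ldots,u^K\in\Re^{2n}$ and auxiliary variables, such that:*

*(a) $S_\Phi$ is solvable whenever $u^1=\cdots=u^K$, and in its homogeneous version $u=0$ forces all auxiliary variables to vanish;*

*(b) if $\Phi$ is unsatisfiable, $S_\Phi$ is solvable for every $u\in\Lambda_0^K$;*

*(c) if $\Phi$ is satisfiable, there are indices $q_1,\ldots,q_K$ such that every solution obeys*

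$$\mathbf E_j\,(u^j)^T(w^{q_j}-\bar w)\le\varepsilon. \tag{9}$$

**Proof.** Choose a rational $\kappa>0$ with $\|u\|_2\,\|w^q-\bar w\|_2\le\kappa$ for all $u\in\Lambda_0$ and all $q$. Put

$$\Gamma\equiv\frac{\kappa^2}{2\varepsilon},\qquad \gamma\equiv\frac{\varepsilon^2}{\kappa^2},$$

and apply the label cover theorem with this $\gamma$. Index the vectors $u^j$ by the pairs $j=(y,f)$, where $y\in Y$ and $f$ is a map from $\Sigma$ to $\{1,\ldots,Q\}$. Thus $K=|Y|\,Q^{|\Sigma|}$. For $y\in Y$ and $b\in\Sigma$, define the following linear function of $u$:

$$\ell_y(b)\equiv\mathbf E_f\,(u^{y,f})^T(w^{f(b)}-\bar w).$$

The auxiliary variables are $m_e(b)$, $s_x$ and $s_y$, and $S_\Phi$ is the system

$$\begin{aligned}
-\Gamma\le m_e(b)&\le\Gamma, && e\in E,\ b\in\Sigma,\\
\ell_y(b)-\mathbf E_{e\ni y}\,m_e(b)&\le s_y, && y\in Y,\ b\in\Sigma,\\
\mathbf E_{e\ni x}\,m_e(\pi_e(a))&\le s_x, && x\in X,\ a\in\Sigma,\\
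\mathbf E_x\,s_x+\mathbf E_y\,s_y&\le\varepsilon.
\end{aligned} \tag{10}$$

Its size is polynomial because $Q$ and $\Sigma$ are fixed.

(a) If all $u^j$ are equal, then every $\ell_y(b)$ vanishes, and $m=0$, $s=0$ solves (10). In the homogeneous system, $\Gamma$ and $\varepsilon$ are replaced by zero. If $u=0$, its successive lines give $m=0$, then $s\ge0$, and finally $s=0$.

(b) Fix $u\in\Lambda_0^K$. Let $p$ range over all assignments of probability vectors $p_x,p_y$ on $\Sigma$ to the vertices. Let $\pi_ep_x$ be the distribution of $\pi_e(a)$ when $a$ has distribution $p_x$. By regularity, a uniform vertex on either side, followed by a uniform incident edge, gives a uniform edge. Hence, for given $m$, the least value of $\mathbf E_xs_x+\mathbf E_ys_y$ permitted by the two middle lines of (10) is

$$\max_p\ \big[\,\mathbf E_y\,p_y^T\ell_y+\mathbf E_{e=(x,y)}\,m_e^T(\pi_ep_x-p_y)\,\big].$$

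By the minimax theorem, its minimum over the box in the first line of (10) equals

$$\max_p\ \big[\,\mathbf E_y\,p_y^T\ell_y-\Gamma\Delta(p)\,\big],\qquad \Delta(p)\equiv\mathbf E_e\,\|\pi_ep_x-p_y\|_1. \tag{11}$$

It suffices to show that this number is at most $\varepsilon$.

Fix $p$ and draw the labels independently according to $p$. The edge $e=(x,y)$ is satisfied with probability $p_y^T\pi_ep_x$. Since $\Phi$ is unsatisfiable, these probabilities average at most $\gamma$. Moreover,

$$\|p_y\|_2^2\le p_y^T\pi_ep_x+\|\pi_ep_x-p_y\|_1.$$

Averaging over the edges, we obtain

$$\mathbf E_y\,\|p_y\|_2^2\le\gamma+\Delta(p). \tag{12}$$

For a uniform $f$, the vectors $w^{f(b)}-\bar w$, $b\in\Sigma$, are independent and have mean zero. Therefore

$$\mathbf E_f\,\Big\|\sum_{b}p_y(b)\,(w^{f(b)}-\bar w)\Big\|_2^2=\|p_y\|_2^2\ \,\mathbf E_q\,\|w^q-\bar w\|_2^2.$$

The Cauchy-Schwarz inequality now gives

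$$p_y^T\ell_y\le\kappa\,\|p_y\|_2\le\frac{\kappa^2}{4\Gamma}+\Gamma\,\|p_y\|_2^2.$$

Together with (12), this bounds the maximum in (11) by $\kappa^2/(4\Gamma)+\Gamma\gamma=\varepsilon$.

(c) Let $(a_x,b_y)$ be a labeling that satisfies every edge. Average the second line of (10) at $b=b_y$, average the third at $a=a_x$, and add the results. The terms in $m$ cancel, so $\mathbf E_y\,\ell_y(b_y)\le\varepsilon$. This is (9) with $q_{(y,f)}\equiv f(b_y)$. Q.E.D.

We apply the lemma with $\bar w$ an optimal solution of a relaxation, written as a mean of complementary vectors.

**Theorem 1** *Fix a rational program $P$ with nonempty multiplier set $\Lambda$, and a rational $\varepsilon>0$. From a 3-CNF formula $\Phi$ one can construct in polynomial time a program $P_\Phi$, with $nK$ degenerate pairs for some $K$, such that*

$$\emptyset\ne\Lambda(P_\Phi)\subseteq\Lambda^K,\qquad\sigma_{\rm R}(P_\Phi)=\sigma_{\rm R}(P),$$

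*and the following hold.*

*(i) If $\Phi$ is unsatisfiable, then $\Lambda(P_\Phi)=\Lambda^K$, and hence $\sigma(P_\Phi)=\sigma(P)$.*

*(ii) If $\Phi$ is satisfiable, then $\sigma(P_\Phi)\ge\sigma_1(P)-\varepsilon$.*

*If $P$ satisfies the MPEC-MFCQ, then so does $P_\Phi$, its dependency space is $\mathcal D(P)^K$, and the bound in (ii) is $\sigma_{\rm R}(P)-\varepsilon$.*

**Proof.** The set $\mathcal W$ is a finite union of rational polytopes. By Lemma 1 there is a rational $\bar w\in\operatorname{conv}\mathcal W$ with

$$v^T\bar w\le-n\sigma_1(P),\qquad\forall\,v\in\Lambda. \tag{13}$$

Express $\bar w$ as a rational convex combination of vertices of $\operatorname{conv}\mathcal W$. After repeating vertices as needed, $\bar w$ is the mean of rational vectors $w^1,\ldots,w^Q\in\mathcal W$.

Write $\Lambda=\Lambda_0+\mathcal R$ with a rational polytope $\Lambda_0\subseteq\Lambda$, and apply Lemma 2. Let $P_\Phi$ realize the system formed by $S_\Phi$ and

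$$v^j=u^j+r^j,\qquad u^j\in\Lambda_0,\qquad r^j\in\mathcal R,\qquad j=1,\ldots,K, \tag{14}$$

in which all variables other than $v=(v^1,\ldots,v^K)$ are auxiliary.

Clearly $\Lambda(P_\Phi)\subseteq\Lambda^K$. By Lemma 2(a), $\Lambda(P_\Phi)$ contains $(v,\ldots,v)$ for every $v\in\Lambda$. These two facts and (8) give $\sigma_{\rm R}(P_\Phi)=\sigma_{\rm R}(P)$. Statement (i) follows from Lemma 2(b) and (8).

Suppose that $\Phi$ is satisfiable, and let $w^*\equiv(w^{q_1},\ldots,w^{q_K})$ with the indices of Lemma 2(c). This vector is complementary and has entries in $[0,1]$. By Lemma 1(b), $(r^j)^Tw^{q_j}\le0$ in (14). Using (9) and (13), we find for every $v\in\Lambda(P_\Phi)$ that

$$\frac1K\,v^Tw^*\ \le\ \mathbf E_j\,(u^j)^Tw^{q_j}\ \le\ \mathbf E_j\,(u^j)^T\bar w+\varepsilon\ \le\ -n\sigma_1(P)+\varepsilon.$$

Applying (5) to $P_\Phi$ and the segment from $0$ to $w^*$ gives $\sigma(P_\Phi)\ge\sigma_1(P)-\varepsilon/n$. This proves (ii).

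Finally, let $P$ satisfy the MPEC-MFCQ. Then $\mathcal R=\{0\}$, $\Lambda_0=\Lambda$ and $\sigma_1(P)=\sigma_{\rm R}(P)$. In this case we identify $u^j$ with $v^j$ and express (14) by $K$ copies of (3). The homogeneous copies have only the zero solution, so Lemma 2(a) shows that $P_\Phi$ satisfies the MPEC-MFCQ. Since $S_\Phi$ consists of inequalities only, the dependency space is $\mathcal D(P)^K$. Q.E.D.

### Certifiable multiplier conditions

To answer question (I), we must say what a multiplier rule is. A set $\mathcal S$ of rational programs is a *multiplier condition* if

$$P\in\mathcal S\ \text{ and }\ \Lambda(P')=\Lambda(P)^K\text{ for some }K\ge1\quad\Longrightarrow\quad P'\in\mathcal S. \tag{15}$$

For $K=1$, this says that the condition depends only on the multiplier set. For $K>1$, it says that the condition passes to independent copies. We call $\mathcal S$ *certifiable* if it belongs to NP. We say that it has *tolerance* $t$ if $\sigma\le t$ for all its members. Thus tolerance zero means that $\mathcal S$ is sufficient for B-stationarity.

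Weak, A-, C-, M- and strong stationarity are certifiable multiplier conditions. By (8), B-stationarity also satisfies (15). Any condition that asserts the solvability of linear equations, inequalities and complementarity relations, constructed from the data in polynomial time, is certifiable.

**Theorem 2** *Assume NP $\neq$ coNP. Let $P$ be a rational program and $t\ge0$. Then $P$ belongs to a certifiable multiplier condition of tolerance $t$ if and only if $\sigma_1(P)\le t$.*

*If $\Lambda(P)$ is bounded, in particular under the MPEC-MFCQ, this is equivalent to $\sigma_{\rm R}(P)\le t$. Such a program therefore satisfies a certifiable multiplier condition that is sufficient for B-stationarity if and only if it is strongly stationary.*

**Proof.** If $\Lambda(P)=\emptyset$, all rates are infinite and the assertions are trivial. Assume that it is nonempty.

Let $P$ belong to a certifiable multiplier condition $\mathcal S$ of tolerance $t<\sigma_1(P)$. Apply Theorem 1 with $\varepsilon<\sigma_1(P)-t$. If $\Phi$ is unsatisfiable, then $P_\Phi\in\mathcal S$ by (15). If $\Phi$ is satisfiable, then $\sigma(P_\Phi)>t$, so $P_\Phi\notin\mathcal S$. Unsatisfiability thus belongs to NP, contrary to the assumption.

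Conversely, let $\sigma_1(P)\le t$. Take a rational $\hat v$ that attains the minimum in (5) for $U=\operatorname{conv}\mathcal W$. Let $\mathcal S$ consist of the programs $P'$ that have $nK$ degenerate pairs for some $K$ and satisfy

$$\Lambda(P')\supseteq(\hat v+\mathcal R)^K,$$

where $\mathcal R$ and $\mathcal W$ refer to $P$. This set contains $P$ and satisfies (15). Membership is decided in polynomial time, using one linear program for the point $(\hat v,\ldots,\hat v)$ and one for each generator of $\mathcal R^K$.

Consider a tangent direction $dz$ of some $P'=(c',A',B',C')\in\mathcal S$ for which $w=A'^Tdz$ has entries in $[0,1]$. Since $\mathcal R(P')\supseteq\mathcal R^K$, Lemma 1(b) shows that each block $w^j$ lies in $\mathcal W$. By (7),

$$-c'^Tdz\le-\sum_{j=1}^K\hat v^Tw^j\le nK\,\sigma_1(P).$$

Hence $\mathcal S$ has tolerance $t$. The remaining assertions follow from Lemma 1(b). Q.E.D.

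**Remark.** For conditions decidable in polynomial time, the same proof needs only P $\ne$ NP. Example 2 shows that boundedness cannot be omitted from the last assertion. Both parts of (15) are needed as well. The condition "$n=1$ and $\sigma=0$" depends only on $\Lambda$, and the set of literal block-diagonal copies of Example 1 is closed under copying. Each is decidable in polynomial time, has tolerance zero, and contains Example 1.

### A sharp threshold for testing B-stationarity

By Theorem 1, question (II) comes down to how large $\sigma_{\rm R}$ can be at a B-stationary point. For a convex set $\Omega\subseteq\Re^2$, consider the segments joining a point of $\Omega$ with $\lambda\ge0$ to a point of $\Omega$ with $\mu\ge0$. Define

$$\delta(\Omega)\equiv\sup\big(\{0\}\cup\{\,t:(-t,-t)\text{ lies on such a segment}\,\}\big).$$

Let $\Lambda_i$ be the projection of $\Lambda$ onto the $i$th pair. As in [14], let $\beta_{\rm GH}$ be the set of $i\in\beta$ for which each component of $(A^Tdz)_i$ is positive for some $dz\in\mathcal T_{\rm R}$.

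**Theorem 3** *Under (A1), suppose that $\Lambda\ne\emptyset$ and*

$$\sigma_{\rm R}>\frac1n\sum_{i\in\beta_{\rm GH}}\delta(\Lambda_i). \tag{16}$$

*Then $z^*$ is not B-stationary, and a tangent descent direction is found by solving at most $2n+2$ linear programs.*

**Proof.** Solve (4) with $U=\operatorname{conv}\mathcal C$, and let $\bar w$ be as in Lemma 1. For each $i\in\beta$, compute

$$a_i\equiv\inf\{\bar w_i^Tv_i:v\in\Lambda,\ \mu_i\ge0\},\qquad b_i\equiv\inf\{\bar w_i^Tv_i:v\in\Lambda,\ \lambda_i\ge0\},$$

where $\inf\emptyset=+\infty$. If $i\notin\beta_{\rm GH}$, one component of $\bar w_i$ is zero, so $\max(a_i,b_i)\ge0$. We claim that for every $i$,

$$\max(a_i,b_i)\ge-\delta(\Lambda_i).$$

Otherwise there are $v,v'\in\Lambda$ with $\lambda_i\ge0$ and $\mu_i'\ge0$ for which both $\bar w_i^Tv_i$ and $\bar w_i^Tv_i'$ are less than $-\delta(\Lambda_i)$. Since $\bar w_i\ge0$, this forces $\mu_i<0$ and $\lambda_i'<0$. The segment from $v_i$ to $v_i'$ therefore meets the diagonal at a point $(-t,-t)$. If $\omega\in[0,1]$ is the sum of the two components of $\bar w_i$, then $t\omega>\delta(\Lambda_i)$. Hence $t>\delta(\Lambda_i)$, which contradicts the definition of $\delta$.

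Put $i$ in $\beta_1$ if $a_i\ge b_i$, and in $\beta_2$ otherwise. If some $v\in\Lambda$ had $\mu_{\beta_1}\ge0$ and $\lambda_{\beta_2}\ge0$, then

$$v^T\bar w\ \ge\ \sum_{i\in\beta}\max(a_i,b_i)\ \ge\ -\sum_{i\in\beta_{\rm GH}}\delta(\Lambda_i)\ >\ -n\sigma_{\rm R},$$

contrary to (6). By (5), the linear program (4) for the piece $(\beta_1,\beta_2)$ thus has a positive value. Its solution is the required direction. Q.E.D.

This bound is the exact computational threshold, whatever polyhedral restriction is placed on the multiplier pairs.

**Theorem 4** *Fix a rational polyhedron $\Omega\subseteq\Re^2$ and a rational $t\ge0$. Among rational programs with $\Lambda_i\subseteq\Omega$ for all $i$, consider the problem of distinguishing $\sigma=0$ from $\sigma>t$.*

*(a) If $t\ge\delta(\Omega)$, the problem is solved by one linear program.*

*(b) If $t<\delta(\Omega)$, it is NP-hard, even under the MPEC-MFCQ.*

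**Proof.** (a) Compute $\sigma_{\rm R}$. If $\sigma_{\rm R}\le t$, then $\sigma\le t$. If $\sigma_{\rm R}>t$, then either $\Lambda=\emptyset$, or (16) holds because $\delta(\Lambda_i)\le\delta(\Omega)$. In both cases $\sigma>0$.

(b) Choose $v,v'\in\Omega$ with $\lambda\ge0$ and $\mu'\ge0$ whose segment contains $(-t',-t')$ for some $t'>t$. Necessarily $\mu<0$ and $\lambda'<0$. The endpoints thus lie strictly on opposite sides of the diagonal, and $t'$ depends continuously on them. Rational points are dense in a rational polyhedron, so we may take $v$ and $v'$ rational.

Let $P$ realize a description of this segment by inequalities. Then $P$ satisfies the MPEC-MFCQ, and $\sigma(P)=0$ by (8). Along the segment one coordinate increases while the other decreases, so (8) gives $\sigma_{\rm R}(P)=t'$. Now apply Theorem 1 with $\varepsilon<t'-t$. Q.E.D.

For instance, suppose that all degenerate multipliers are bounded in absolute value by $L$, so that $\Omega=[-L,L]^2$. Every segment in the definition of $\delta$ lies in the half-plane $\lambda+\mu\ge-L$, and the segment from $(0,-L)$ to $(-L,0)$ attains this bound. Hence *the threshold is exactly $L/2$*.

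In this case the hard programs have a simple bilevel form. Describe the last segment by $\lambda+\mu=-L$ and $-L\le\mu\le0$. In $P_\Phi$, use the $j$th copy of the equation to eliminate $\lambda_j$ from all other rows. Let $y_j$ be the primal variable attached to that equation, and let $x$ collect the other primal variables. The complementarity constraints become $0\le y\perp y+Fx\ge0$ for some matrix $F$, and all other constraints involve $x$ alone. Thus the lower level is the projection $y=\max(0,-Fx)$, and there are no joint constraints.

### A dichotomy for complementarity constraint qualifications

We turn to question (III), and introduce the following hypothesis.

**(A4)** $\lambda_i\mu_i\ge0$ for all $v\in\mathcal D$ and all $i\in\beta_{\rm GH}$.

Equivalently, for each such $i$, one of the two functionals $\lambda_i,\mu_i$ on $\mathcal D$ is a nonnegative multiple of the other. Once $\beta_{\rm GH}$ is known, this is checked by Gaussian elimination.

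Assumption (A3) of [14], and hence also (A2) there, implies (A4): take the two indices in its sign conditions equal. The converse fails. For two pairs $0\le x_i\perp y_i\ge0$ linked by $x_1+y_1=x_2+y_2$, the space $\mathcal D$ is spanned by $(1,1,-1,-1)$. Here (A4) holds, while the conditions of (A3) that link different pairs fail for every partition.

**Theorem 5** *(a) Under (A1) and (A4), equality (2) holds.*

*(b) Let $D\subseteq\Re^{2n}$ be a rational subspace containing a vector with $\lambda_i\mu_i<0$ for some $i$. Then (2) fails for some program that satisfies the MPEC-MFCQ and has dependency space $D$. Moreover, B-stationarity is coNP-complete for programs that satisfy the MPEC-MFCQ and have a Cartesian power of $D$ as their dependency space.*

**Proof.** (a) Take $c\in\mathcal T^*$ as the objective gradient. Then $\sigma=0$, so $\Lambda\neq\emptyset$. Suppose that $\delta(\Lambda_i)>0$ for some $i\in\beta_{\rm GH}$. There are then $v,v'\in\Lambda$ with $\lambda_i\ge0>\lambda_i'$ and $\mu_i'\ge0>\mu_i$. Their difference lies in $\mathcal D$ and violates (A4). Hence the right-hand side of (16) is zero, and Theorem 3 gives $\sigma_{\rm R}=0$. Thus $c\in\mathcal T_{\rm R}^*$. The reverse inclusion follows from $\mathcal T\subseteq\mathcal T_{\rm R}$.

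(b) Choose a rational $e\in D$ whose $i$th pair is $(a,-b)$ with $a,b>0$. Let $\bar v$ be rational with $\bar v_i=(-a,0)$, and with all other entries so large that they stay positive on the segment

$$\Lambda\equiv\{\,\bar v+\tau e:0\le\tau\le1\,\}.$$

Let $P$ realize the system consisting of equations for $v-\bar v\in D$ and inequalities describing this segment. Then $P$ satisfies the MPEC-MFCQ and has dependency space $D$.

On the segment, $\mu_i\ge0$ holds exactly at $\tau=0$, and $\lambda_i\ge0$ holds exactly at $\tau=1$. By (8), $\sigma(P)=0<\sigma_{\rm R}(P)$, so (2) fails. Theorem 1 with $\varepsilon<\sigma_{\rm R}(P)$ gives coNP-hardness. The problem belongs to coNP because a piece with a descent direction certifies a negative answer. Q.E.D.

Thus the Cartesian powers of a rational dependency space admit only two possibilities. Either B-stationarity always reduces to the relaxed NLP, or it is coNP-complete.

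A particular constraint system can satisfy (2) for reasons that its dependency space does not reveal. We close by noting that, unless P = NP, no polynomial-time criterion covers all such systems. The argument is a subset sum reduction of the kind used in [5].

**Proposition 1** *Deciding (2) is coNP-hard, even for linear constraints with $|\beta|=1$.*

**Proof.** Given an integer vector $a$ and an integer $b$, consider at the origin the constraints

$$0\le p\perp q\ge0,\qquad 0\le x_k\le p+q\ \ \forall\,k,\qquad a^Tx=(b-\tfrac12)\,p+(b+\tfrac12)\,q.$$

The cone $\mathcal T_{\rm R}$ is generated by its section $p+q=1$. Projection onto $x$ identifies this section with the part of the unit cube where $|a^Tx-b|\le1/2$. Since $\operatorname{conv}\mathcal T$ is polyhedral, (2) is equivalent to $\operatorname{conv}\mathcal T=\mathcal T_{\rm R}$. This holds exactly when every vertex of the section has $p=0$ or $q=0$.

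The vertices with $p,q>0$ are the vertices of the cube with $|a^Tx-b|<1/2$, that is, the binary solutions of $a^Tx=b$. Hence (2) holds if and only if this subset sum instance has no solution. Q.E.D.
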